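# A Square-Root Law for Leveraged Matrix Completion with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sampling by leverage scores completes any $n\times n$ matrix of rank $r$ from $\mathcal O(nr\log n)$ clean entries, however large its coherence $\mu$. We ask how much of this survives when each observation is corrupted with a fixed probability $q<1/2$ and the matrix is recovered by the standard nuclear norm plus $\ell_1$ program. We optimize over all sampling designs based on the leverage scores and over all regularization parameters, and we determine the answer up to constant factors. The optimal number of entries is $nr\sqrt\mu\,(\kappa+\log n)$, where $\kappa\le r$ is a local joint coherence parameter. It is attained by sampling in proportion to the geometric mean of the row and column scores. At bounded rank, a successful design exists up to coherence of order $n^{2/3}/\log^{1/3}n$ and not beyond. Uniform sampling, the usual additive leverage sampling and full observation all fail beyond order $n^{1/2}$. Between these thresholds, discarding almost all of the data can turn failure into exact recovery.

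## I. Introduction

Matrix completion asks for a low-rank matrix given a few of its entries [2]. In applications such as collaborative filtering and sensor localization, some of these entries are grossly wrong. The data then take the form

$$X_{ij}=L_{ij}+S_{ij},\qquad (i,j)\in O, \tag{1}$$

where $L\in\mathbb R^{n\times n}$ has rank $r$, $O$ is the observed set, and $S$ is supported on an unknown set $\Omega\subseteq O$. The standard estimator [3]–[6] solves

$$\min_M\quad \|M\|_*+\lambda\|\mathcal P_O(X-M)\|_1. \tag{2}$$

Under uniform sampling, the guarantees for (2) deteriorate quickly with the coherence $\mu$, the largest normalized leverage score of $L$. For clean data, sampling by the leverage scores removes this dependence [7], [8]. Huang, Liu, Du and Tao [1] proposed the same remedy for (2), and stated that $\mathcal O(nr\log^2n)$ entries suffice. Their theorem samples in proportion to the sum $\mu_i+\nu_j$ of the row and column scores, while their synthetic experiments use $\sqrt{\mu_i+\nu_j}$.

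This suggests two questions: *(1) what is the best sampling design for (2)?* and *(2) how much coherence can the best design compensate for?*

We show that neither rule is optimal and that no design removes the dependence on $\mu$. In particular, the guarantee of [1] cannot hold as stated (Remark 1). The reason is that one parameter $\lambda$ must serve all rows. A row with score $\mu$ needs about $\mu r$ observations, and a fraction $q$ of them are wrong. The program absorbs these errors into the low-rank part unless $\lambda\lesssim(q\mu r)^{-1/2}$. With so small a $\lambda$, each observation carries little weight, and every ordinary row needs about $r\sqrt{q\mu}$ observations.

Our contributions are the following.

- We give a design under which (2) is exact from $\mathcal O(nr\sqrt\mu(\kappa+\log n))$ entries, for any fixed $q<1/2$ and arbitrary corrupted values (Theorem 1). Up to logarithms, this lowers the dependence on coherence from $\mu^2$ in [5] to $\sqrt\mu$. At bounded rank it raises the admissible coherence from $n^{1/2}$ to $n^{2/3}$.
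- We prove that both the number of entries and the admissible coherence are optimal over all designs, logarithms included (Theorems 3 and 4, Corollary 1). The factor $\sqrt\mu\log n$ remains necessary under a rank constraint or a concave spectral penalty.
- We show that every rule proportional to $(\mu_i+\nu_j)^\theta$, $0\le\theta\le1$, pays at least $\mu^{2-\theta}$ (Corollary 2).

Section II reviews earlier work, and Section III sets up the problem. Section IV states the results. Section V proves the upper bound, Section VI gives examples, and Section VII concludes. The lower bounds are proved in the Appendices.

## II. Related Work

**Notations:** $M^*$ is the transpose of $M$, and $M_{i\cdot}$ is its $i$-th row. We write $\|M\|$, $\|M\|_*$, $\|M\|_F$ and $\|M\|_1$ for the spectral, nuclear, Frobenius and entrywise $\ell_1$ norms. The operator $\mathcal P_O$ sets the entries outside $O$ to zero. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n\ge2$.

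### A. Theory

For clean, uniformly sampled entries, nuclear norm minimization attains the optimal order $\mu nr\log n$ [9], [10]. Chen et al. [7] removed the factor $\mu$ by leverage sampling, at the cost of one more logarithm. Hariri [8] obtained $\mathcal O(nr\log n)$ with a product of the scores, and determined the minimax cost of score-based designs for clean data. We study the corresponding design problem for (2) with corrupted data.

For corrupted entries under uniform sampling, Li [5] proved exact recovery when $q$ is a small constant; see also [4], [6]. Zhang, Zhou and Liang [11] treated full observation with unequal corruption probabilities, under a condition that involves square roots of local coherences. Chen [12] connected the joint incoherence assumption with the planted clique problem. None of these works optimizes the observed set. Table I compares the bounds, using the parameters of Section III.

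**TABLE I.** Bounds for fixed $q$. The last column is for bounded rank.

| Ref. | Corrupted | Sampling | Entries | Admissible $\mu$ |
|---|---|---|---|---|
| [7] | no | sum of scores | $\mathcal O(nr\log^2n)$ | any |
| [8] | no | product of scores | $\mathcal O(nr\log n)$ | any |
| [5] | yes | uniform | $\mathcal O(\kappa\mu^2nr\log^2n)$ | up to $c\,n^{1/2}/\log n$ |
| Cor. 2 | yes | $(\mu_i+\nu_j)^\theta$ | $\gtrsim\kappa\mu^{2-\theta}nr$ | $\mathcal O(n^{1/2})$ |
| Cor. 1 | yes | best possible | $\Theta(nr\sqrt\mu(\kappa+\log n))$ | up to $\Theta(n^{2/3}/\log^{1/3}n)$ |

Our upper bound combines symmetrization, contraction and a projection of the random signs. This device comes from work on $\ell_1$ subspace embeddings [16], [17]. Contraction is also standard in the analysis of nuclear norm estimators with Lipschitz losses [19]. Square roots of leverage scores have been used to sample rows in regression [18]. Our hard instances build on the block matrices of [7], [20].

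### B. Algorithm

Two-phase procedures that estimate the scores are given in [1], [7], [15]. As in the main theorems of [1] and [7], we take the scores as given. Gong, Lai and Ma [13] study local optimality for the factorized $\ell_1$ loss, and Theorem 4 applies to that loss. Wang, Zhang and Zhang [14] change the program by reweighting rows and columns. Our lower bounds do not cover reweighted losses and are not information-theoretic.

## III. Preliminary

Fix $0<q<1/2$. The upper bound is proved in the first model below. The lower bounds hold already in the second, which is a special case.

**Model 1.** Given $O$, each of its elements belongs to $\Omega$ independently with probability $q$. The matrix $S$ is supported on $\Omega$ and may depend arbitrarily on $L$, $O$ and $\Omega$.

**Model 2.** The set $\Omega$ is as in Model 1, and $S_{ij}=\pm\sqrt r$ on $\Omega$ with independent fair signs.

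**Definition 1** (Leverage Scores). Let $L=U\Sigma V^*$ be a reduced singular value decomposition, and let $E=UV^*$. Put

$$\mu_i=\frac nr\|U^*e_i\|^2,\qquad \nu_j=\frac nr\|V^*e_j\|^2,\qquad \bar\mu_i=\max\{\mu_i,1\},\qquad\bar\nu_j=\max\{\nu_j,1\}.$$

For $\mu\ge1$ and $1\le\kappa\le r$, the class $\mathcal L(n,r,\mu,\kappa)$ consists of the $n\times n$ matrices of rank $r$ such that, for all $i,j$,

$$\mu_i\le\mu,\qquad \nu_j\le\mu,\qquad E_{ij}^2\le\kappa\,\bar\mu_i\bar\nu_j\,\frac r{n^2}. \tag{3}$$

By Cauchy–Schwarz, the last condition always holds with $\kappa=r$. That case therefore assumes nothing beyond the bound on the scores.

**Definition 2** (Designs). A *design* assigns a probability distribution for $O$ to each list of scores $(\mu_i),(\nu_j)$. The entries of $O$ may be dependent. The *cost* of the design is the supremum of $\mathbb E|O|$ over the class. The design *works* if each $L$ in the class is, with probability at least $1-1/n$, the unique solution of (2) for some $\lambda>0$. Here $\lambda$ may depend on $L$, $O$ and $S$. Let $N^\star$ be the infimum of the costs of working designs, with $N^\star=\infty$ if there is none.

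## IV. Optimal Sampling for Matrix Completion with Noise

### A. Main Results

The admissible range of parameters is governed by

$$\Lambda=\mu r\Big(\log n+\sqrt{\mu\kappa(\kappa+\log n)}\Big).$$

**Theorem 1.** *There are absolute constants $C_0,C_1,c_1>0$ with the following property. Let $L\in\mathcal L(n,r,\mu,\kappa)$, $\eta=1-2q$ and $A=C_0\eta^{-2}(\kappa+\log n)$. Suppose that $n\ge C_1\eta^{-2}\Lambda$. Observe the entries independently with probabilities $p_{ij}$, where*

$$p_{ij}=\min\Big\{1,\ \frac{Ar}{n}\sqrt{\mu\,\bar\mu_i\,\bar\nu_j}\Big\},\qquad\text{and set}\qquad \lambda=\frac{c_1}{\sqrt{A\mu r}}. \tag{4}$$

*Then $\mathbb E|O|\le2Anr\sqrt\mu$. Under Model 1, with probability at least $1-n^{-5}$, the matrix $L$ is the unique solution of (2) simultaneously for all $S$ supported on $\Omega$. On the same event, if $X$ is replaced by $X+D$ for any matrix $D$, every solution $\hat L$ satisfies*

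$$\sum_{i,j}p_{ij}|\hat L_{ij}-L_{ij}|\le\frac8\eta\|\mathcal P_O(D)\|_1. \tag{5}$$

*Proof sketch:* We bound the increase of the objective directly, without constructing a dual certificate. Contraction reduces its fluctuations to those of a sparse random sign matrix. The tangent part of this matrix is entrywise much smaller than $p_{ij}$, and the rest has spectral norm much smaller than $1/\lambda$. The full proof is in Section V.

The first lower bound concerns individual matrices and individual rows. It holds even if $O$ is chosen with full knowledge of $L$.

**Theorem 2.** *Let $L$ have rank $r$, let $\mu_{\max}=\max_i\mu_i$, and let $\gamma$ satisfy $E_{ij}^2\le\gamma\mu_ir/n^2$ for all $i,j$. Fix any $O$, and let $d_i$ be the number of its elements in row $i$. Assume Model 1 with $S_{ij}\ne0$ on $\Omega$. With probability at least $1-\exp(-q\mu_{\max}r/(8\gamma))$, the matrix $L$ does not solve (2) for any $\lambda>0$ unless*

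$$d_i\ge\frac r\gamma\sqrt{\frac{q\,\mu_{\max}\,\mu_i}{2}}\qquad\text{for every }i. \tag{6}$$

If $U$ is arbitrary and $V$ is uniformly random, then $\gamma=\mathcal O(\log n)$ with high probability. Thus a single row with a large score typically raises the cost of all other rows.

**Remark 1.** Take $L=uv^*$ with unit vectors $u,v$, where $v$ is constant, $u_1^2=n^{-1/2}$, and the other $u_i$ are equal. Then $\gamma=1$, $\mu_{\max}=\sqrt n$, and $\mu_i\ge1/2$ for all $i$ when $n\ge4$. By (6), at least $\frac12\sqrt q\,n^{5/4}$ entries are needed. The smallest probabilities allowed in [1, Theorem 1] are below one for large $n$ and give $\mathcal O(n\log^2n)$ entries. That theorem therefore fails for fixed $q>0$, and no other choice of $\lambda$ repairs it.

The remaining lower bounds use the following standing assumption, in which $C_2$ is a sufficiently large absolute constant:

$$n,r,\mu,\kappa\text{ are powers of two},\qquad \mu r\le n,\qquad \tau:=\frac{\log n}{\log(2/q)}\ge C_2. \tag{7}$$

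Powers of two avoid rounding in the constructions. For fixed $q$, the last condition only asks that $n$ be large.

**Theorem 3.** *Assume (7), $4\le\kappa\le r$ and Model 2. There is a random $L\in\mathcal L(n,r,\mu,\kappa)$ with deterministic scores such that, for every fixed $O$, the following hold with probability at least $3/4$.*

*(a) If for some $\lambda$ a solution of (2) satisfies $\|\hat L-L\|_F\le\|L\|_F/6$, then*

$$|O|\ge c\,q\kappa\,nr\sqrt\mu\qquad\text{and}\qquad n\ge c\,q\kappa\,r\mu^{3/2}.$$

*(b) If $L$ itself solves (2) for some $\lambda$, then also $n\ge c\,\mu r\big(\tau+\sqrt{q\kappa\mu\tau}\big)$.*

*Proof sketch:* Call a row or column heavy if its score is $\mu$, and light if its score is $1$. Errors in a block with heavy rows and light columns force $\lambda$ to be small. A light–light block then needs many observations. A heavy–heavy block may need more observations than it has entries. The full proof is in Appendix C.

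**Theorem 4.** *Assume (7), $r\ge2$ and Model 2. For every design of cost at most $nr\sqrt\mu\,\tau/128$, there is a matrix $L=UV^*\in\mathcal L(n,r,\mu,1)$ for which the following holds with probability at least $n^{-2/3}$. There are matrices $L'$ of rank $r$, arbitrarily close to $L$, with*

$$\|L'\|_*<\|L\|_*,\qquad \|\mathcal P_O(X-L')\|_1\le\|\mathcal P_O(X-L)\|_1.$$

**Remark 2.** On this event, $L$ does not solve (2) for any $\lambda$. It is also not a strict local minimizer of the $\ell_1$ loss among matrices of rank $r$. The same holds for the $\ell_1$ loss plus any penalty $\sum_tf(\sigma_t(M))$ with $f$ concave and nondecreasing. Indeed, the nonzero singular values of $L$ equal one, so Jensen's inequality shows that $L'$ has no larger penalty. Note also that (7) allows $q=n^{-c}$, so the factor $\sqrt\mu$ appears even at polynomially small corruption rates.

Together, these results answer both questions.

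**Corollary 1.** *Assume (7) and $4\le\kappa\le r$. There are constants $c_q,C_q>0$, depending only on $q$, such that in either model*

$$c_q\,nr\sqrt\mu\,(\kappa+\log n)\le N^\star\le C_q\,nr\sqrt\mu\,(\kappa+\log n)\qquad\text{if }n\ge C_q\Lambda,$$

*and $N^\star=\infty$ if $n\le c_q\Lambda$.*

### B. Sampling Rules in Practice

The next result covers uniform sampling and full observation ($\theta=0$), the experimental rule of [1] ($\theta=1/2$), and additive leverage sampling ($\theta=1$).

**Corollary 2.** *Under the assumptions of Theorem 3, observe the entries independently with probabilities $\min\{1,\beta(\mu_i+\nu_j)^\theta\}$. Here $0\le\theta\le1$, $0^0=1$, and $\beta>0$ may depend on the list of scores. Suppose that, for each $L$ in the class, some $\lambda$ gives relative Frobenius error at most $1/6$ with probability at least $1/2$. Then $n\ge cq\kappa r\mu^2$, and the cost is at least $cq\kappa nr\mu^{2-\theta}$.*

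These rules sample heavy–light entries almost as often as heavy–heavy entries, which puts too many errors in the heavy rows. The rule (4) separates the two rates by a factor $\sqrt\mu$ before truncation. If all entries have already been collected, it is applied by keeping entry $(i,j)$ with probability $p_{ij}$.

**Remark 3.** Exact scores are not needed in Theorem 1. Its proof works for any overestimates of $\bar\mu_i,\bar\nu_j$ that are at most $\mu$ and have sum $\mathcal O(n)$, after adjusting the constants. For $\mu\gg\sqrt n$ they should be regarded as side information, because in the planted clique instances of [12] the scores reveal the clique.

## V. Proof of Theorem 1

Let $P=UU^*$ and $Q=VV^*$. The tangent space $T$ at $L$ and its complement have orthogonal projections

$$\mathcal P_T(M)=PM+MQ-PMQ,\qquad \mathcal P_{T^\perp}(M)=(I-P)M(I-Q).$$

Put $x_i=\sqrt{\bar\mu_ir/n}$, $y_j=\sqrt{\bar\nu_jr/n}$ and $z=\sqrt{\mu r/n}$, so that $p_{ij}=\min\{1,A\sqrt\mu\,x_iy_j\}$. For all indices,

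$$|P_{ia}|\le x_ix_a,\qquad \sum_aP_{ia}^2\le x_i^2,\qquad x_i\le z\le\sqrt\mu\,y_j,\qquad \sum_ix_i\le\sqrt{2nr}. \tag{8}$$

The last bound uses $\sum_i\bar\mu_i\le2n$. The same bounds hold with rows and columns exchanged. They give $\mathbb E|O|\le2Anr\sqrt\mu$, and they show that every row sum and column sum of $(p_{ij})$ is at most $\sqrt2A\mu r$.

Let $m=\lceil5\log n\rceil\le7\log n$, and write $\|\zeta\|_{L^m}=(\mathbb E|\zeta|^m)^{1/m}$. We take $C_0,C_1\ge2$, so that $A\ge\max\{1,\log n\}$ and $z\le1$.

### A. Sufficient Condition for Optimality

Let $\xi_{ij}$ equal $1$ on $O\setminus\Omega$, $-1$ on $\Omega$, and $0$ elsewhere. These variables are independent, and $\mathbb E\xi_{ij}=\eta p_{ij}$. Define

$$\Phi(H)=\frac{\eta\lambda}2\sum_{i,j}p_{ij}|H_{ij}|+\|\mathcal P_{T^\perp}(H)\|_*,\qquad Z=\sup_{\Phi(H)\le1}\lambda\Big|\sum_{i,j}(\xi_{ij}-\eta p_{ij})|H_{ij}|\Big|.$$

Since all $p_{ij}$ are positive, $\Phi$ is a norm.

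**Lemma 1.** *If $Z\le1/2$ and $|E_{ij}|\le\eta\lambda p_{ij}/2$ for all $i,j$, then both recovery statements of Theorem 1 hold.*

*Proof.* Let $F$ be the objective of (2). The subgradient inequality for the nuclear norm gives

$$\|L+H\|_*-\|L\|_*\ge\langle E,H\rangle+\|\mathcal P_{T^\perp}(H)\|_*.$$

For every $S$ supported on $\Omega$, the triangle inequality shows that the $\ell_1$ term increases by at least $\lambda\sum\xi_{ij}|H_{ij}|$. This is at least $\eta\lambda\sum p_{ij}|H_{ij}|-Z\Phi(H)$. Using the bound on $E$, we get

$$F(L+H)-F(L)\ge(1-Z)\Phi(H)\ge\tfrac12\Phi(H).$$

Hence $L$ is the unique minimizer. Adding $D$ changes the objective at every point by at most $\lambda\|\mathcal P_O(D)\|_1$. A minimizer of the perturbed objective therefore satisfies $\frac12\Phi(\hat L-L)\le2\lambda\|\mathcal P_O(D)\|_1$, which implies (5). ∎

### B. Reduction to a Random Sign Matrix

We use three known inequalities.

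**Lemma 2.**

*(i) (Contraction [21, Theorem 4.12].) For a bounded set $\mathcal T\subset\mathbb R^N$ and independent fair signs $\varepsilon_a$,*

$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_a\varepsilon_a|t_a|\Big|\Big\|_{L^m}\le2\Big\|\sup_{t\in\mathcal T}\Big|\sum_a\varepsilon_at_a\Big|\Big\|_{L^m}.$$

*(ii) (Bernstein.) If $\zeta_a$ are independent and centered, $|\zeta_a|\le b$, and $\sum_a\mathbb E\zeta_a^2\le v$, then $\|\sum_a\zeta_a\|_{L^m}\le C(\sqrt{mv}+mb)$.*

*(iii) ([22, Corollary 3.12], applied to the symmetric dilation.) Let $W\in\mathbb R^{n\times n}$ have independent, symmetrically distributed entries in $[-1,1]$. If the variances in each row and each column sum to at most $d$, then $\mathbb P(\|W\|\ge3\sqrt d+t)\le2ne^{-ct^2}$ for $t\ge0$.*

Let $W_{ij}=\varepsilon_{ij}\mathbf 1\{(i,j)\in O\}$, where the $\varepsilon_{ij}$ are fresh independent fair signs.

**Lemma 3.** *We have*

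$$\|Z\|_{L^m}\le\frac8\eta\Big\|\max_{i,j}\frac{|(\mathcal P_TW)_{ij}|}{p_{ij}}\Big\|_{L^m}+4\lambda\big\|\,\|W\|\,\big\|_{L^m}.$$

*Proof.* Symmetrization replaces $\xi_{ij}-\eta p_{ij}$ by $\varepsilon_{ij}\xi_{ij}$ at the cost of a factor $2$. The latter array has the same law as $W$. Applying Lemma 2(i) conditionally on $O$ gives

$$\|Z\|_{L^m}\le4\Big\|\sup_{\Phi(H)\le1}\lambda|\langle W,H\rangle|\Big\|_{L^m}.$$

Write $\langle W,H\rangle=\langle\mathcal P_TW,H\rangle+\langle W,\mathcal P_{T^\perp}H\rangle$. If $\Phi(H)\le1$, then $\lambda\sum p_{ij}|H_{ij}|\le2/\eta$ and $\|\mathcal P_{T^\perp}H\|_*\le1$. Hölder's inequality, applied to each term, finishes the proof. ∎

### C. Validity of the Condition

**Lemma 4.** *Let $\delta=\max\{1/A,z^2\}$. Then*

$$\Big\|\max_{i,j}\frac{|(\mathcal P_TW)_{ij}|}{p_{ij}}\Big\|_{L^m}\le C(\sqrt{m\delta}+m\delta).$$

*Proof.* Fix $(i,j)$. Each of $(PW)_{ij}$, $(WQ)_{ij}$ and $(PWQ)_{ij}$ is a sum of independent centered variables. We show that Lemma 2(ii) applies to each with $b=\delta p_{ij}$ and $v=\delta p_{ij}^2$. By symmetry, it is enough to treat the first and the third.

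By (8), and since the entries of $Q$ lie in $[-1,1]$, the summands in both are bounded by $x_iz$. The variances are at most $x_i^2\max_ap_{aj}$ and $x_i^2y_j^2$, respectively.

If $p_{ij}=1$, these three quantities are at most $z^2\le\delta$.

Otherwise $p_{ij}=A\sqrt\mu\,x_iy_j$. Since $z\le\sqrt\mu\,y_j$,

$$x_iz\le\frac{p_{ij}}A,\qquad x_i^2\max_ap_{aj}\le A\sqrt\mu\,x_i^2zy_j\le\frac{p_{ij}^2}A,\qquad x_i^2y_j^2\le\frac{p_{ij}^2}A.$$

This proves the bound for one entry. Taking the maximum over $n^2$ entries costs a factor $n^{2/m}\le e^{2/5}$. ∎

We now choose the constants in order. Integrating the tail in Lemma 2(iii), with $d=\sqrt2A\mu r$, gives

$$\lambda\big\|\,\|W\|\,\big\|_{L^m}\le C\lambda\big(\sqrt{A\mu r}+\sqrt{\log n}\big)\le Cc_1.$$

Fix $c_1$ so that the second term in Lemma 3 is at most $1/(4e)$.

The hypotheses give $m\delta\le7\eta^2/\min\{C_0,C_1\}$. By Lemma 4, the first term is also at most $1/(4e)$ once $C_0$ and $C_1$ are large. Markov's inequality then yields

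$$\mathbb P(Z>1/2)\le e^{-m}\le n^{-5}.$$

It remains to check the condition on $E$ in Lemma 1. By (3), $|E_{ij}|\le\sqrt{\kappa/r}\,x_iy_j$. If $p_{ij}<1$, then

$$\frac{\eta\lambda p_{ij}}2=\frac{\eta c_1}2\sqrt{\frac Ar}\,x_iy_j\ge|E_{ij}|,$$

provided that $C_0\ge4/c_1^2$. If $p_{ij}=1$, we use $|E_{ij}|\le\mu\sqrt{\kappa r}/n$. This is at most $\eta\lambda/2$ when

$$n\ge\frac{2\sqrt{C_0}}{c_1\eta^2}\,\mu r\sqrt{\mu\kappa(\kappa+\log n)},$$

which holds if $C_1\ge2\sqrt{C_0}/c_1$. Lemma 1 now proves Theorem 1. ∎

## VI. Examples

The following consequences of the theorems take the place of numerical experiments. Fix $q$, let $r=\kappa=4$, and ignore logarithms. Without corruption, about $n$ entries suffice in each case.

- For $\mu\asymp n^{0.4}$, the optimal cost is $n^{1.2}$. Additive leverage sampling needs at least $n^{1.4}$ entries, the rule $\sqrt{\mu_i+\nu_j}$ at least $n^{1.6}$, and uniform sampling at least $n^{1.8}$.
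- For $\mu\asymp n^{0.6}$, there is a matrix for which (2), given all $n^2$ entries, has relative error above $1/6$ for every $\lambda$ with probability at least $1/2$. Keeping only about $n^{1.3}$ of those entries according to (4) gives exact recovery with probability at least $1-n^{-5}$.
- For $\mu\asymp n^{0.7}$, no design works.

## VII. Conclusion

For a fixed corruption rate, the best score-based design for (2) costs $\Theta(nr\sqrt\mu(\kappa+\log n))$ entries, and a working design exists exactly when $n$ is at least of order $\Lambda$. Sampling by geometric means of the scores attains both limits. Our upper and lower bounds do not match in their dependence on $q$ as $q\to0$ or $q\to1/2$. Determining this dependence, and the optimal design for each individual list of scores, remains open.

## Appendix A: Necessary Conditions for Optimality

**Lemma 5.** *If $\hat L$ solves (2), there is a matrix $Y$ supported on $O$ with $\|Y\|\le1$ and $|Y_{ij}|\le\lambda$, such that $Y_{ij}=\lambda\operatorname{sgn}(X_{ij}-\hat L_{ij})$ at every observed entry with a nonzero residual. Moreover:*

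*(a) If $\hat L=L$, then $YV=U$ and $U^*Y=V^*$.*

*(b) If $L=UV^*$, then $\langle Y,L\rangle\ge r-4\|\hat L-L\|_F^2$.*

*Proof.* The subdifferential sum rule gives a subgradient $Y$ of the nuclear norm at $\hat L$ with the stated entrywise properties. Such a subgradient has $\|Y\|\le1$. It also satisfies $Y\hat v=\hat u$ and $Y^*\hat u=\hat v$ for every singular pair of $\hat L$ with a nonzero singular value. This proves (a).

For (b), write $\widetilde M=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$, and let $\widetilde M_+$ be its positive part. Taking the positive part is the Frobenius projection onto the positive semidefinite cone, so it is $1$-Lipschitz.

The matrix $G=I-\widetilde Y$ satisfies $0\preceq G\preceq2I$ and $G\,\widetilde{\hat L}_+=0$. The matrix $\widetilde L_+$ is the orthogonal projector onto the span of the vectors $(u_t,v_t)/\sqrt2$, where $u_t,v_t$ are the columns of $U,V$. With $\Delta=\widetilde L_+-\widetilde{\hat L}_+$, we obtain

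$$r-\langle Y,L\rangle=\operatorname{tr}(\widetilde L_+G\widetilde L_+)=\operatorname{tr}(\Delta G\Delta)\le2\|\Delta\|_F^2\le4\|\hat L-L\|_F^2.\qquad∎$$

Since $\|Y\|\le1$, each row of $Y$ has Euclidean norm at most one. We use this repeatedly.

## Appendix B: Proof of Theorem 2

Suppose that $L$ solves (2), and take $Y$ from Lemma 5. From $YV=U$ we get $\langle Y_{i\cdot},E_{i\cdot}\rangle=\mu_ir/n$. The bound on $E_{ij}$ then gives

$$\sqrt{\mu_ir/\gamma}\le\|Y_{i\cdot}\|_1\le\min\{\sqrt{d_i},\ \lambda d_i\}. \tag{9}$$

Let $i_0$ be a row with score $\mu_{\max}$. If $d_{i_0}<\mu_{\max}r/\gamma$, then (9) fails, so $L$ is never a solution.

Otherwise, by the Chernoff bound, row $i_0$ contains at least $q\mu_{\max}r/(2\gamma)$ corrupted entries with the stated probability. At each of them $|Y_{i_0j}|=\lambda$. Hence $\lambda^2\le2\gamma/(q\mu_{\max}r)$, and (9) gives (6). ∎

## Appendix C: Proof of Theorem 3

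**Construction.** Let $k=n/(4\mu)$. Choose four blocks $B_1,\dots,B_4$ with pairwise disjoint row sets and pairwise disjoint column sets, of shapes

$$k\times k,\qquad k\times\tfrac n4,\qquad \tfrac n4\times\tfrac n4,\qquad \tfrac n4\times k.$$

Let $\Pi$ be the cyclic shift matrix of order $\kappa/4$. Let $\mathsf H$ be an orthogonal Hadamard matrix of order $r/\kappa$, with entries $\pm\sqrt{\kappa/r}$. Draw $\sigma$ uniformly from $\{1,\dots,\kappa/4\}$. On the block $B_t$, of shape $a\times b$, place

$$G_t=\frac r{4\sqrt{ab}}\ \Pi^\sigma\otimes\mathsf H\otimes J,$$

where $J$ is the all-ones matrix of shape $(4a/r)\times(4b/r)$. Put $L=G_1+G_2+G_3+G_4$.

Each $G_t$ has $r/4$ nonzero singular values, all equal to one. Thus $L=E$ and $\|L\|_F=\sqrt r$. The rows of $B_t$ have score $n/(4a)$ and its columns have score $n/(4b)$. These scores lie in $\{1,\mu\}$ and do not depend on $\sigma$. The nonzero entries of $G_t$ have modulus $\frac14\sqrt{\kappa r/|B_t|}$, so (3) holds.

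**Exceptional events.** Let $N_t=|O\cap B_t|$ and $M_t=|O\cap\operatorname{supp}G_t|$. Each entry of $B_t$ lies in $\operatorname{supp}G_t$ with probability $4/\kappa$. By Markov's inequality, except with probability $3/20$,

$$M_t\le80N_t/\kappa\qquad(t=1,2,3). \tag{10}$$

By the Chernoff bound, except with probability $e^{-qn/128}$,

$$N_2<n/16\qquad\text{or}\qquad|\Omega\cap B_2|\ge qN_2/2. \tag{11}$$

The factor $J$ divides the rows of $B_2$ into groups of $n/(\mu r)$ identical rows. A *cell* is the intersection of one group with one column, provided that it lies in $\operatorname{supp}G_2$. There are $K=nr/(4\kappa)\ge n/4$ disjoint cells, and $L$ is constant on each. Call a cell *bad* if all its observed entries are corrupted with the sign opposite to that of $L$. A cell with no observations is bad.

Condition on $\sigma$. If $M_2\le K\tau/4$, at least $n/8$ cells contain at most $\tau/2$ observations. These cells are bad independently, each with probability at least $(q/2)^{\tau/2}=n^{-1/2}$. Hence, except with probability $e^{-\sqrt n/8}$,

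$$M_2>K\tau/4\qquad\text{or}\qquad\text{some cell is bad}. \tag{12}$$

Assumption (7) implies that $n$ is large and that $qn\ge\sqrt n$. Thus (10)–(12) hold together with probability at least $3/4$. We work on this event, which does not involve $\lambda$.

**Proof of (a).** Take $Y$ from Lemma 5. We have $\langle Y,L\rangle\ge8r/9$ and $\langle Y,G_t\rangle\le\|G_t\|_*=r/4$. Therefore $\langle Y,G_t\rangle\ge r/8$ for every $t$, which gives

$$\sum_{(i,j)\in\operatorname{supp}G_t}|Y_{ij}|\ge\frac12\sqrt{r|B_t|/\kappa}. \tag{13}$$

The left side is at most $\lambda M_t$. By (10),

$$\lambda N_t\ge\frac1{160}\sqrt{\kappa r|B_t|}\qquad(t=1,2,3). \tag{14}$$

The block $B_2$ has $k$ rows, so $\sum_{B_2}Y_{ij}^2\le k$. By (13) and Cauchy–Schwarz, $N_2\ge M_2\ge nr/(16\kappa)\ge n/16$. Every corrupted entry has a residual of modulus at least $5\sqrt r/6$, so $|Y_{ij}|=\lambda$ on $\Omega$. Now (11) gives

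$$\lambda^2N_2\le2k/q. \tag{15}$$

Divide (15) by (14) with $t=2$ to bound $\lambda$ from above. Use (14) with $t=1$ and $N_1\le k^2$ to bound it from below. The result is

$$\frac{\mu\sqrt{\kappa r}}{40\,n}\le\lambda\le\frac{320}{q\sqrt{\kappa r\mu}}. \tag{16}$$

Thus $n\ge cq\kappa r\mu^{3/2}$. The upper bound in (16), together with (14) for $t=3$, gives $|O|\ge N_3\ge cq\kappa nr\sqrt\mu$.

**Proof of (b).** Inequalities (13)–(16) apply with $\hat L=L$. The indicator vector $w$ of a row group lies in the column space of $L$. By Lemma 5(a), $w^*Y=w^*L$. Hence $Y$ and $L$ have the same nonzero sum over each cell. On a bad cell, the sum of $Y$ is zero or has the opposite sign. So no cell is bad, and (12) gives $M_2>K\tau/4$.

Each cell has $n/(\mu r)$ entries, so $n\ge\mu r\tau/4$. Moreover, (10) gives $N_2\ge nr\tau/1280$, and then (15) gives $\lambda^2\le640/(q\mu r\tau)$. Comparing with the lower bound in (16) yields $n\ge c\mu r\sqrt{q\kappa\mu\tau}$. ∎

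## Appendix D: Proof of Theorem 4

**Construction.** Let $s=n/(\mu r)$. Fix disjoint sets of $rs/2$ heavy rows and $n/2=rs\mu/2$ light rows. Draw $h$ uniformly from $\{1,2,4,\dots,s\}$. Partition these rows at random into $r$ groups with the following sizes, treating heavy and light rows independently and uniformly.

- Group 1 has $h$ heavy rows and $(s-h)\mu$ light rows.
- Group 2 has $s-h$ heavy rows and $h\mu$ light rows.
- Of the other groups, $r/2-1$ consist of $s$ heavy rows, and $r/2-1$ consist of $s\mu$ light rows.

Let $u_g$ equal $s^{-1/2}$ on the heavy rows of group $g$, $(s\mu)^{-1/2}$ on its light rows, and zero elsewhere. These vectors are orthonormal, and they form the columns of $U$. Let $V$ consist of $r$ columns of an orthogonal Hadamard matrix of order $n$, the first having all entries $n^{-1/2}$. Put $L=UV^*$.

Heavy rows have score $\mu$. Light rows and all columns have score $1$. Also $E_{ij}^2=\mu_ir/n^2$. Thus $L\in\mathcal L(n,r,\mu,1)$, and its scores are deterministic. In particular, $O$ is independent of $h$ and of the partition.

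**A poorly protected column.** Some column $j$ has at most $r\sqrt\mu\,\tau/128$ observations in expectation. With probability at least $1/2$, it has at most $r\sqrt\mu\,\tau/64$. Condition on such an $O$, and let $f$ be the fraction of heavy rows observed in column $j$.

Let $h_0$ be the largest power of two with $h_0\le s$ and $fh_0\le\tau/4$. Condition also on $h=h_0$, which has probability at least $1/(1+\log_2n)$.

Let $t$ and $t'$ count the heavy and light rows of group 1 that are observed in column $j$. These counts are independent. The variable $t$ is hypergeometric, with mean $fh$ and variance at most $fh$. Each light row belongs to group 1 with probability at most $2/r$, so $\mathbb Et'\le\sqrt\mu\,\tau/32$. We claim that, with probability at least $1/4$,

$$t\le\tau/2\qquad\text{and}\qquad t'\le\sqrt\mu\,t. \tag{17}$$

If $h=s$, then $t'=0$, and the claim follows from Markov's inequality.

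If $h<s$, then $\tau/8<fh\le\tau/4$. For $\tau\ge64$, Chebyshev's inequality gives $\tau/16\le t\le3\tau/8$ with probability at least $1/2$. Independently, $t'\le\sqrt\mu\,\tau/16$ with probability at least $1/2$. This proves the claim.

Given (17), all $t$ heavy observations are corrupted with a negative sign with probability at least $(q/2)^{\tau/2}=n^{-1/2}$. The total probability of these events is at least

$$\frac{n^{-1/2}}{8(1+\log_2n)}\ge n^{-2/3},$$

since $n$ is large by (7).

**A better matrix.** On this event, let $L'=L-\epsilon u_1e_j^*=U(V-\epsilon e_je_1^*)^*$ with $\epsilon>0$ small. Then $L'$ has rank $r$, and

$$\|L'\|_*=r-\epsilon n^{-1/2}+\mathcal O(\epsilon^2)<\|L\|_*.$$

Each of the $t$ heavy residuals decreases in modulus by $\epsilon/\sqrt s$. Each of the $t'$ light residuals increases in modulus by at most $\epsilon/\sqrt{s\mu}$. No other observed residual changes. By (17), the loss does not increase. ∎

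## Appendix E: Proofs of the Corollaries

**Corollary 1.** Theorem 1 gives the upper bound. For the converse, take a working design of cost $N$ and the random matrix of Theorem 3. Its scores are deterministic, so $O$ is independent of it. With probability at least $3/8$, we have $|O|\le2N$ and the implications of Theorem 3 hold. Recovery fails with probability at most $1/n<3/8$, so it succeeds on some such outcome. This gives $N\ge cq\kappa nr\sqrt\mu$ and both lower bounds on $n$.

Those bounds force $n>c_q\Lambda$ for a suitable $c_q$, because

$$\Lambda\le\mu r\log n+\kappa r\mu^{3/2}+\mu r\sqrt{\kappa\mu\log n}.$$

Finally, $\mathcal L(n,r,\mu,1)\subseteq\mathcal L(n,r,\mu,\kappa)$ and $n^{-2/3}>1/n$. Theorem 4 therefore gives $N>nr\sqrt\mu\,\tau/128$. Averaging the two bounds on $N$ completes the proof. ∎

**Corollary 2.** Use the matrix of Appendix C, and let $p_t$ be the sampling probability on $B_t$. The scores on the blocks give $p_1\le2p_2$ and $p_3\ge\mu^{-\theta}p_2$.

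Except with probability $1/20$, we have $N_1\le20k^2p_1$. If $\mathbb EN_2=knp_2/4$ exceeds $n/8$, then $N_2\ge knp_2/8$ except with probability $e^{-n/64}$. Otherwise, the same inequality follows from $N_2\ge n/16$, which holds on every successful outcome.

Since $1/4+1/20+e^{-n/64}<1/2$, some successful outcome satisfies these bounds together with (14) and (15). The latter two give $N_1^2\ge cq\kappa rkN_2$. Therefore $k^4p_2^2\ge cq\kappa rk^2np_2$, that is,

$$p_2\ge c\,q\kappa r\mu^2/n.$$

The first conclusion follows from $p_2\le1$. The second follows from $\mathbb E|O|\ge n^2p_3/16$. ∎
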